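# Convergence of Relaxed Architecture Search without Smoothness or Coercivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxed architecture search (RARTS) trains two coupled networks and a shared architecture by first-order steps on a single Lagrangian. Its convergence theorem yields a convergent subsequence, assuming exact Lipschitz gradients and a coercive Lagrangian. These assumptions exclude ReLU networks, mini-batches, and the softmax mixing that defines the search space. In this paper, we prove convergence in the presence of all three. For tame losses, bounded weights and suitably decaying learning rates, the whole sequence of weights and mixing probabilities converges almost surely. The limit satisfies the Karush–Kuhn–Tucker conditions on the simplices. The logits may diverge, but up to a convergent remainder they are a finite sum of iterated logarithms with orthogonal coefficients. When the architecture gradient is discontinuous, we require that it come from the same backward passes as the weight gradients. The conclusions also hold for smooth tame losses with non-vanishing learning rates. Solvable models show that every number of iterated logarithms occurs and that tameness cannot be dropped.

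## I. Introduction

Differentiable architecture search (DARTS) [1] replaces the choice of an operation on each edge of a network by a softmax mixture, and trains the logits $\alpha$ of the mixture along with the weights. RARTS, introduced by Xue, Qi and Xin [2], keeps two copies of the weights, couples them by a quadratic penalty, and minimizes the resulting Lagrangian $L$. Theorem 1 of [2] shows that $L$ decreases for small learning rates if the gradients are exact and Lipschitz. If $L$ is also bounded below and coercive, a subsequence tends to a critical point.

The networks being searched do not meet these hypotheses. ReLU and max pooling make the losses nonsmooth, and the gradients are sampled. Moreover, softmax is bounded, so $L$ is never coercive in $\alpha$. (The experiments in [2] add a decay term on $\alpha$, which is not part of the stated Lagrangian.) Assuming bounded logits does not resolve the difficulty, because a mixture can approach a discrete architecture only if its logits diverge.

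Our *main contribution* is a convergence theorem for nonsmooth losses, sampled gradients and unbounded logits together.

- The whole sequence of weights and mixing probabilities converges almost surely. Its limit satisfies equilibrium conditions that include an inequality for every discarded operation.
- With $s_t$ the sum of the first $t$ learning rates, the logits equal $b_1\log s_t+b_2\log\log s_t+\cdots$ plus a convergent term. The Lagrangian exceeds its limit by $(|b_1|^2+o(1))/s_t$.
- The weights converge at an iterated-logarithmic rate, which is sharp up to its exponent. Analyticity in the weights and logits alone does not ensure convergence.

We assume that the weights stay bounded and that the losses are tame, as those of standard networks are. In the nonsmooth case the learning rates must decay like $t^{-a}$ with $a_0<a\le1$, where $a_0<1$ depends on the problem and is not explicit.

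## II. Related work

### A. Softmax dynamics and diverging parameters

Gradient methods with diverging logits have been analyzed for particular objectives, such as tabular policy optimization [3] and value-softmax models [4]. Our proof of the equilibrium inequalities uses conservation of the sum of the logits, as does [3]. Iterated logarithms appear in the work of Soudry et al. [5] on logistic regression with degenerate separable data, where the predictor is linear and the gradients are smooth and exact. Iterate convergence for Bregman methods, which update the probabilities by a different rule, is studied in [6].

### B. Convergence of iterates for tame losses

Łojasiewicz-type inequalities give convergence of *bounded* sequences for descent methods [7], block methods [8], and smooth stochastic gradient methods [9], [10]. For nonsmooth tame losses, bounded stochastic subgradient sequences have only critical accumulation points [11], also when the gradients come from backpropagation [12]. Lai and Song [13] proved that bounded subgradient sequences converge for steps of order $1/t$; see also Chzhen and Schechtman [14]. These are the closest results on the nonsmooth side. We take from them the idea of comparing the iterates with nearby strata at polynomially separated scales.

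On the geometric side, the closest argument is the proof of Thom's gradient conjecture by Kurdyka, Mostowski and Parusiński [15]. Our Lemma 1 is a multivariate counterpart of their estimates on characteristic exponents, and our control function $Z$ is modeled on theirs. The curve selection in Lemma 1 is related to the theory of logarithmic limit sets [18]. Recent theorems on the gradient conjecture at infinity [16] and on non-oscillation [17] concern exact trajectories in continuous time. We know of no earlier result that gives convergence of the weights and probabilities for a general sampled, nonsmooth iteration with unbounded logits.

## III. Methodology

This section describes the losses and the algorithm, proves the convergence theorem, and examines it on solvable models.

### A. The relaxed Lagrangian and tame losses

Let $\theta=(w,y)$ be the two sets of weights. The $m$ candidate operations are partitioned into edges, and $i\sim j$ means that $i$ and $j$ lie on the same edge. Let $p=\pi(\alpha)$ be the edgewise softmax of $\alpha\in\mathbb R^m$, and put $x=(\theta,\alpha)$. The Lagrangian of [2] is $L(x)=f(\theta,\pi(\alpha))$, where

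$$
f(\theta,p)=f_{\rm val}(y,p)+\lambda f_{\rm tr}(w,p)+\tfrac\beta2|y-w|^2+\langle p,\mathrm{Lat}\rangle. \tag{1}
$$

*Definable* means definable in the real field with restricted analytic functions and all real powers. This structure is o-minimal and polynomially bounded [19]. We use the following facts [20].

- **(T1)** First-order formulas in definable data give definable sets and functions. A definable family of nonempty sets has a definable selection.
- **(T2)** A definable subset of $\mathbb R$ is a finite union of points and intervals. For large $r$, a definable function $\varphi(r)$ is either zero, or is $C^1$ with $\varphi\sim cr^q$, $c\ne0$, and $r\varphi'/\varphi\to q$.
- **(T3)** Finitely many definable sets have a compatible *stratification*. This is a finite partition into definable embedded $C^1$ manifolds, the frontier of each being a union of strata of lower dimension.

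A *conservative field* for a locally Lipschitz function $\varphi$ is a locally bounded set-valued map $D$ with closed graph and nonempty values that satisfies the chain rule. That is, along each absolutely continuous curve $z$, at almost every time, $(\varphi\circ z)'=\langle d,z'\rangle$ for all $d\in D(z)$. Clarke subdifferentials are conservative, and conservativity is preserved by sums and by backpropagation [12]. We also use [12, Theorem 4]:

- **(T4)** If $\varphi$ and $D$ are definable, there is a stratification such that $\varphi$ is $C^1$ on each stratum $S$, and every $d\in D(z)$, $z\in S$, projects on $T_zS$ to the gradient of $\varphi|_S$.

We call the losses *tame* if $f_{\rm tr},f_{\rm val}$ are locally Lipschitz with conservative fields $D_{\rm tr},D_{\rm val}$, and all four are definable on every ball. This covers networks built from convolutions, ReLU, pooling, batch normalization with a positive stabilizer, and cross-entropy. Let $D$ be the field for $f$ obtained from (1) by the sum rule.

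Fix $R$ and put $\Omega=\{x:|w|,|y|\le R\}$. An object is *e-definable* if it is definable when points $x$ are written in the coordinates $e^{x_1},e^{x_2},\dots$. Examples are $L|_\Omega$, the functions $e^{\langle b,x\rangle}$, and the difference $x-z$ on the set $|x-z|\le1$. A vector field $g$ is a *curve gradient* of a function $\Phi$ if $(\Phi\circ x)'=\langle g(x),x'\rangle$ for large $r$ along every e-definable curve $x(r)$ in its domain.

We identify a *logit vector* $b\in\mathbb R^m$ with $(0,b)$, and set

$$
\kappa_b(\alpha)=\max\{e^{-|\alpha_i-\alpha_j|}: i\sim j,\ b_i\ne b_j\},\qquad \max\emptyset=0.
$$

Let $J(\alpha)$ be the Jacobian of $\pi$, which is symmetric. We have $(Jb)_i=\sum_{j\sim i}p_ip_j(b_i-b_j)$, $p_ip_j\le e^{-|\alpha_i-\alpha_j|}$ and $|\nabla(p_ip_j)|\le Cp_ip_j$. Hence

$$
|Jb|+\|\nabla(Jb)\|\le C_b\,\kappa_b. \tag{2}
$$

### B. The RARTS algorithm

Write $\partial f_{\rm tr}$ and $\partial f_{\rm val}$ for the vectors returned by a backward pass. The iteration of [2] is

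$$
\begin{aligned}
w^{t+1}&=w^t-\eta_w^t\,[\lambda\partial_wf_{\rm tr}(w^t,p^t)+\beta(w^t-y^t)],\\
y^{t+1}&=y^t-\eta_y^t\,[\partial_yf_{\rm val}(y^t,p^t)+\beta(y^t-w^{t+1})],\\
\alpha^{t+1}&=\alpha^t-\eta_tJ(\alpha^t)\,[\lambda\partial_pf_{\rm tr}(w^{t+1},p^t)+\partial_pf_{\rm val}(y^{t+1},p^t)+\mathrm{Lat}].
\end{aligned}\tag{3}
$$

In the *single-pass form*, the third line reuses the two backward passes of the first two lines, made at $w^t$ and $y^t$. We consider two settings.

**(A) Sampled gradients, possibly nonsmooth losses.** Each backward pass returns a random vector, bounded by a deterministic locally bounded function of the point. Its conditional mean given the past lies in $D_{\rm tr}$ or $D_{\rm val}$ at that point. The rate is $\eta_t=\eta_0(t+1)^{-a}$, and $\eta_w^t/\eta_t$, $\eta_y^t/\eta_t$ are positive constants. Momentum is allowed on the weights: a bracket $B^t$ in the first two lines may be replaced by $\bar B^t=\vartheta\bar B^{t-1}+(1-\vartheta)B^t$, with $0\le\vartheta<1$. Either the single-pass form is used, or the $p$-components of $D_{\rm tr}$ and $D_{\rm val}$ are single-valued.

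**(B) Exact gradients, non-vanishing rates.** The losses have locally Lipschitz gradients, the fields consist of these gradients, and (3) uses them exactly. All rates lie in $[\eta_{\min},1/(4K)]$, where $\eta_{\min}>0$ and $K$ is a Lipschitz constant of $\nabla L$ near $\Omega$. This is the regime of [2].

### C. Convergence analysis

Put $s_t=\sum_{i<t}\eta_i$, $\log_0s=s$ and $\log_{j+1}s=\log\log_js$.

**Theorem 1.** *Let the losses be tame and fix $R$. There is a deterministic $a_0<1$ with the following property. In setting (A) with $a_0<a\le1$, and in setting (B), almost every run with $|w^t|,|y^t|\le R$ for all $t$ satisfies (i)–(iv).*

*(i) There are $k\ge0$, pairwise orthogonal nonzero logit vectors $b_1,\dots,b_k$, and a vector $\alpha_*$ such that*
$$
\alpha^t=b_1\log_1s_t+\dots+b_k\log_ks_t+\alpha_*+o(1).
$$

*(ii) The whole sequence $(w^t,y^t,p^t)$ converges to a point $(\bar w,\bar y,\bar p)$, with error $O((\log_ks_t)^{-\delta})$ for some $\delta>0$.*

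*(iii) With $L_\infty=\lim L(x^t)$, we have $s_t(L(x^t)-L_\infty)\to|b_1|^2$, read as $0$ if $k=0$.*

*(iv) There are $d^{\rm tr}\in\operatorname{conv}D_{\rm tr}(\bar w,\bar p)$ and $d^{\rm val}\in\operatorname{conv}D_{\rm val}(\bar y,\bar p)$ such that, with $\bar G=\lambda d_p^{\rm tr}+d_p^{\rm val}+\mathrm{Lat}$,*
$$
\begin{gathered}
\lambda d_w^{\rm tr}+\beta(\bar w-\bar y)=0,\qquad d_y^{\rm val}+\beta(\bar y-\bar w)=0,\\
\bar G_i\ge\sum_{j\sim i}\bar p_j\bar G_j\quad\text{for all } i,\text{ with equality if }\bar p_i>0.
\end{gathered}\tag{4}
$$

*If the fields are locally Lipschitz gradients, one can take $a_0=3/4$.*

The objects in (i)–(iv) may depend on the run. The exponent $a=1$ is admissible for every tame loss and every $R$. By (i), each ratio $p_i^t/p_j^t$ on an edge has a limit in $[0,\infty]$. The operation selected on an edge is therefore eventually constant, unless the leading candidates have ratio tending to $1$.

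For smooth losses and $k=0$, (4) is the equilibrium system of [2]. In setting (B) with a global constant $K$, Step 1 below shows that $L$ decreases. Coercivity of $f$ in the weights alone, uniformly over the simplices, then supplies the bound $R$.

We reduce Theorem 1 to the following statement about curves, proved in Section III-D. Constants $c,C>0$ may change from line to line and depend on the run. Statements involving derivatives hold almost everywhere, and estimates hold for large times.

**Theorem 2.** *Let $g$ be an e-definable curve gradient of $L$ on $\Omega$. Let $X(s)=(\theta(s),\alpha(s))$ and $Y(s)\in\mathbb R$ be locally absolutely continuous, and let $z(s)\in\Omega$. Suppose that, for some $N>1$,*
$$
X'=-Mg(z),\qquad Y'=\langle g(z),X'\rangle,\qquad |X-z|+|Y-L(z)|=O(s^{-N}). \tag{5}
$$
*Suppose that the matrices $M(s)$ satisfy, for all $u$ and all logit vectors $b$,*
$$
\|M\|\le C,\qquad\langle u,Mu\rangle\ge c|u|^2,\qquad |Mb-b|+|M^{\top}b-b|\le C_b\kappa_b(\alpha(s)). \tag{6}
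$$
*Then (i)–(iii) hold with $X(s),Y(s),s$ in place of $x^t,L(x^t),s_t$.*

**Proof of Theorem 1.** Steps 1–5 construct curves satisfying (5), (6) and
$$
|X(s_t)-x^t|+|Y(s_t)-L(x^t)|=O(s_t^{-N}).
$$
This gives (i)–(iii). Step 6 proves (iv).

*Step 1: setting (B).* Let $\Delta=x^{t+1}-x^t$. Define $X(s_t+u\eta_t)=x^t+u\Delta$ for $0\le u\le1$, and take $z=X$, $Y=L(X)$, $g=\nabla L$.

Let $\Pi_1,\Pi_2,\Pi_3$ be the projections on $w,y,\alpha$, and put $\Pi_{<j}=\sum_{i<j}\Pi_i$. The $j$th update evaluates the gradient at $x^t+\Pi_{<j}\Delta$. The mean value theorem for Lipschitz maps [21, Proposition 2.6.5] gives
$$
\nabla L(x^t+\Pi_{<j}\Delta)-\nabla L(X)=A_j(\Pi_{<j}-uI)\Delta,
$$
where $A_j$ is a convex combination of limits of Hessians at points of the segment. Thus $A_j$ is symmetric and $\|A_j\|\le K$. Since $\langle\nabla L,b\rangle=\langle\nabla_pf,Jb\rangle$ and the steps are bounded, (2) gives $|A_jb|\le C_b\kappa_b(\alpha(s))$.

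Let $\Lambda$ be the diagonal matrix of learning rates and $Q=\sum_j\Pi_jA_j(\Pi_{<j}-uI)$. Then
$$
\nabla L(X)=-\eta_t(\Lambda^{-1}+Q)X',\qquad\|Q\|\le\sqrt3K,\qquad\Lambda^{-1}\succeq4KI.
$$
For a logit vector $b$, both $Qb=-u\sum_j\Pi_jA_jb$ and $Q^\top b=(\Pi_{<3}-uI)A_3b$ are $O(\kappa_b)$, and $\eta_t\Lambda^{-1}b=b$. Hence $M=[\eta_t(\Lambda^{-1}+Q)]^{-1}$ satisfies (6). In particular $Y'\le0$.

*Step 2: growth of the logits and size of the noise.* Let $G^t$ be the bracket in the third line of (3), or its single-pass version. In both settings,
$$
\alpha_i^{t+1}-\alpha_i^t=-\eta_tp_i^tr_i^t,\qquad r_i^t=G_i^t-\sum_{j\sim i}p_j^tG_j^t, \tag{7}
$$
and $r_i^t$ is bounded. The sum of the logits on each edge is conserved. Their maximum is therefore bounded below, so $p_i^t\le Ce^{\alpha_i^t}$. By (7), $e^{-\alpha_i^{t+1}}-e^{-\alpha_i^t}\le C\eta_t$. Thus $\alpha_i^t\ge-\log s_t-C$, and conservation gives
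$$
\|x^t\|_\infty\le m\log s_t+C. \tag{8}
$$

Now consider setting (A). Rescaling $w$ and $y$ by constants makes all three rates equal to $\eta_t$ and preserves tameness. We keep the notation $f,D,\Omega$ for the rescaled objects. The map $D_L(x)=\{(d_\theta,Jd_p):d\in D(\theta,p)\}$ is bounded and e-definable on $\Omega$, with closed graph. The iteration reads
$$
x^{t+1}=x^t-\eta_t(v^t+\chi^t),\qquad v^t=(d^t_\theta,Jd^t_p),\quad d^t\in D(\theta^t,p^t).
$$
Here $d^t$ is formed from the conditional means of the passes at $w^t$ and $y^t$. The error $\chi^t$ has three parts.

1. The first consists of martingale differences, which are bounded after stopping when the weights exceed their bound. For $0<\nu<a-\frac12$, their series with coefficients $t^\nu\eta_t$ converges almost surely. By Abel summation, their series with coefficients $\eta_t$ has tails $O(t^{-\nu})$.
2. The second is the bias from using updated weights. It is $O(\eta_t^{\nu_0})$ for a deterministic $\nu_0\in(0,1]$. Indeed, the penalty gradient is Lipschitz. A single-valued $p$-component is continuous, and is Hölder on compact sets by (T2) applied to its modulus of continuity. The tails are $O(t^{1-a(1+\nu_0)})$ when this exponent is negative.
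3. The third is the momentum term $\bar B^t-B^t=-\frac{\vartheta}{1-\vartheta}(\bar B^t-\bar B^{t-1})$. Abel summation gives tails $O(\eta_t)$.

Consequently, almost surely,
$$
e_t:=\eta_t+\sup_{t'\ge t}\Big|\sum_{i\ge t'}\eta_i\chi^i\Big|=O(t^{-\nu})\quad\text{for }0<\nu<\min\{a-\tfrac12,\ a(1+\nu_0)-1\}. \tag{9}
$$
Also $s_t=O(t^{1-a})$ for $a<1$, and $s_t=O(\log t)$ for $a=1$. So $e_t$ is eventually smaller than any prescribed negative power of $s_t$ once $a$ is close enough to $1$.

*Step 3: setting (A) with Lipschitz gradients.* Here $\nu_0=1$. For $a>3/4$ we can choose $\nu$ in (9) so that $t^{-\nu}=O(s_t^{-N})$ with $N>1$. We have
$$
L(x^{t+1})-L(x^t)+\eta_t|v^t|^2=-\eta_t\langle v^t,\chi^t\rangle+O(\eta_t^2).
$$
The vector $v^t=\nabla L(x^t)$ is bounded, is known at time $t$, and has increments $O(\eta_t)$. The three arguments of Step 2 therefore show that the right side has tail sums $O(t^{-\nu})$.

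Take $g=\nabla L$, $M=I$, and $z=x^t$ on $[s_t,s_{t+1})$. Integrate $X'=-g(z)$ and $Y'=-|g(z)|^2$, choosing the constants so that $X(s_t)-x^t$ and $Y(s_t)-L(x^t)$ tend to zero. Both differences are then $O(t^{-\nu})$, and (5) holds.

*Step 4: estimates near a stratum.* In the general case, multiply $f$ by a compactly supported semialgebraic $C^1$ cutoff equal to $1$ near the closure of the image of $\Omega$, and modify $D$ by the product rule. Apply (T4), and refine the stratification by (T3) so that the image of $\Omega$ is a union of strata. The map $(\theta,\alpha)\mapsto(\theta,\pi(\alpha))$ is a submersion onto the product of the weight space and the open simplices.

Pulling back gives a partition of $\Omega$ into e-definable $C^1$ manifolds $S_1,\dots,S_\ell$. Order them by nondecreasing dimension, so that each $U_j=S_1\cup\dots\cup S_j$ is closed, and put $U_0=\emptyset$. For $z\in S_j$, let $\Pi_z$ be the projection on $T_zS_j$ and let $g(z)$ be the gradient of $L|_{S_j}$. Then $\Pi_zD_L(z)=\{g(z)\}$, so $g$ is bounded and e-definable. It is a curve gradient, because an e-definable curve is eventually $C^1$ and contained in one stratum.

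We claim that there is an integer $q\ge2$ with the following property for all small $\rho$. Let $z\in S_j$ satisfy $\|z\|_\infty\le\log(1/\rho)$ and $\operatorname{dist}(z,U_{j-1})\ge\rho$. Let $x\in\Omega$ and $z'\in S_j$ be within $\rho^q$ of $z$, and let $v\in D_L(x)$. Then
$$
\begin{gathered}
|\Pi_zv-g(z)|\le\rho,\qquad|(I-\Pi_z)(z'-z)|\le\rho|z'-z|,\\
|L(z')-L(z)-\langle g(z),z'-z\rangle|\le\rho|z'-z|.
\end{gathered}\tag{10}
$$
For fixed $\rho$, the points $z$ in question form a compact subset of $S_j$. Some positive radius therefore works, by the closed graph of $D_L$ and the $C^1$ regularity of $S_j$ and $L|_{S_j}$. The supremum of the admissible radii in $(0,1]$ is a positive definable function of $\rho$. By (T2) it exceeds a power of $\rho$, which proves the claim.

*Step 5: construction of the curve.* For a large integer $n$, consider the window of indices with $n\le s_t<n+1$. Put
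$$
\rho_1=n^{-(m+3)},\qquad\rho_{j+1}=\rho_j^{\,q+2}\quad(1\le j\le\ell).
$$
By (9), we can choose $a_0<1$, depending only on $m,q,\ell,\nu_0$, such that for $a>a_0$ we have $e_t\le\rho_{\ell+1}$ throughout all late windows.

Divide the window into consecutive blocks as follows. A block starting at $t$ has *type* $j$, the least index with $\operatorname{dist}(x^t,U_j)<2\rho_{j+1}$. It ends at the last index $t'\ge t$ of the window such that
$$
s_{t'}-s_t\le\rho_j^{\,q+1}\quad\text{and}\quad\operatorname{dist}(x^{t'},U_j)<2\rho_{j+1}.
$$
The next block starts at $t'+1$. By maximality of $t'$, two blocks of type $j$ in the window start more than $\rho_j^{q+1}$ apart in the time $s$. There are thus at most $2\rho_j^{-q-1}$ of them.

Let $z,z'$ be nearest points of $U_j$ to $x^t,x^{t'}$. Minimality of $j$ gives $\operatorname{dist}(z,U_{j-1})\ge2\rho_j-2\rho_{j+1}\ge\rho_j$. The points $x^t,\dots,x^{t'}$ and $z'$ are within $O(\rho_j^{q+1})$ of $z$, hence within $\rho_j^q$. In particular $z,z'\in S_j$. By (8), the estimates (10) apply with $\rho=\rho_j$. Moreover,
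$$
z'-z=-\sum_{t\le i<t'}\eta_iv^i+O(\rho_{j+1}).
$$
Use the first estimate of (10) for the tangential part of $z'-z$, the second for its normal part, and the third for the change in $L$. The final step from $t'$ to $t'+1$ contributes $O(e_t)$. With $\Delta s=s_{t'+1}-s_t$, we obtain
$$
|x^{t'+1}-x^t+\Delta s\,g(z)|+\big|L(x^{t'+1})-L(x^t)+\Delta s\,|g(z)|^2\big|\le C(\rho_1\Delta s+\rho_{j+1}).
$$
Over the window these errors sum to at most $C\rho_1+C\sum_j\rho_{j+1}\rho_j^{-q-1}\le Cn^{-3}$. Over all windows from the $n$th on, they sum to $O(n^{-2})$.

Set $z(s)=z$ on $[s_t,s_{t'+1})$. Integrate $X'=-g(z)$ and $Y'=-|g(z)|^2$, choosing the constants so that the discrepancies at the starts of blocks tend to zero. These discrepancies are $O(s^{-2})$. Each block has duration and diameter $O(\rho_1)$, so the same bound holds inside the blocks. This gives (5) with $M=I$ and $N=2$.

*Step 6: equilibrium.* Call a positive constant times a product of real powers of $s,\log s,\log_2s,\dots$ a *monomial*. Monomials are eventually monotone. Put $\psi_i(s)=\sum_j(b_j)_i\log_js$ and $\omega(s)=(\log_ks)'$. By (i), $p_i^t\sim P_i(s_t)$ for a monomial $P_i$. We claim that
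$$
\omega/P_i\text{ is bounded},\qquad-\psi_i'/P_i\to\bar r_i\in[0,\infty),\qquad\bar r_i=0\text{ if }\bar p_i>0. \tag{11}
$$

This is clear on an edge where all $b_j$ vanish. On any other edge, let $b_j$ be the first vector that does not vanish there, and let $i_0$ have the eventually smallest $\psi_i$. By conservation $b_j$ sums to zero on the edge, so $(b_j)_{i_0}<0$. If $P_{i_0}=o((\log_js)')$, then (7) would give $\alpha_{i_0}^t=o(\log_js_t)$, contradicting (i). Hence $P_i\ge c(\log_js)'\ge c\omega$ for every $i$ on the edge.

Now $\psi_i'=((b_j)_i+o(1))(\log_js)'$, so the limit $\bar r_i$ exists and is finite. If $\psi_i=\psi_{i_0}$, it is nonnegative. Otherwise $P_i/P_{i_0}\to\infty$, and it is zero. It is also zero if $\bar p_i>0$, since $\psi_i'\to0$. This proves (11).

Form averages over $t$ with weights $\eta_t\omega(s_t)$, whose sum diverges. By (7),
$$
\eta_t\omega(s_t)r_i^t=-(\omega/P_i)(s_t)\,(\alpha_i^{t+1}-\alpha_i^t)+o(\eta_t\omega(s_t)).
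$$
The sequence $\alpha_i^t-\psi_i(s_t)$ converges, and $\omega/P_i$ is bounded and monotone. By Abel summation, this sequence contributes $O(1)$ to the partial sums. By (11), the averages of $r_i^t$ therefore tend to $\bar r_i$.

In setting (B) put $d^t=\nabla f(\theta^t,p^t)$. In both settings, the averages of $d_\theta^t$ and of $G^t-d_p^t$ tend to zero. In (B), these vectors themselves tend to zero because the weight steps do. In (A), the series $\sum\eta_td_\theta^t$ converges by (ii) and (9), and $\sum\eta_t(G^t-d_p^t)$ converges as in Step 2, so Abel summation applies.

Since $D$ is locally bounded with closed graph, any accumulation point of the averages of $d^t$ lies in $\operatorname{conv}D(\bar w,\bar y,\bar p)$. Its weight component vanishes, and its $p$-component $\bar G$ satisfies $\bar G_i-\sum_{j\sim i}\bar p_j\bar G_j=\bar r_i$. This is (4). ∎

### D. Asymptotics of gradient curves

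We prove Theorem 2 by finding the directions $b_1,b_2,\dots$ one at a time. Definability enters through the following lemma.

**Lemma 1.** *Let $e^\Phi$ be e-definable, and let $\zeta$ be an e-definable curve gradient of $\Phi$.*

*(a) There is $c>0$ such that $|\zeta|\ge c$ wherever $\Phi\le-1/c$.*

*(b) Let $P$ be an orthogonal projection, $Pb=b$, $l\in\mathbb R$ and $\gamma>0$. There is $\delta>0$ such that the conditions*
$$
T\ge1/\delta,\quad|Px-Tb|\le\delta T,\quad|\Phi(x)-lT|\le\delta T,\quad|(I-P)\zeta(x)|\le e^{-\gamma T}(1+|\zeta(x)|)
$$
*imply $|\langle\zeta(x),b\rangle-l|\le e^{-\delta T}(1+|\zeta(x)|)$.*

**Proof.** By (T2), along an e-definable curve, $rx'(r)$ and $x(r)/\log r$ have a common finite limit $d$.

(a) We may assume that $\Phi$ is unbounded below. Then $\{\Phi=-\log r\}$ is nonempty for all large $r$. Select $x(r)$ in this set e-definably, with $|\zeta|$ within $1/r$ of its infimum there. Differentiation gives $\langle\zeta,rx'\rangle=-1$. Since $rx'$ is bounded, the infimum stays away from zero.

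(b) Suppose that $(x_j,T_j)$ is a counterexample for $\delta=1/j$, for every $j$. Put $\varphi=\min\{1,|\langle\zeta,b\rangle-l|/(1+|\zeta|)\}$. On the set where $\varphi(x)>0$ and $|(I-P)\zeta|\le r^{-\gamma}(1+|\zeta|)$, consider
$$
\Psi(x,r)=\varphi(x)^{-1}\exp\big(\|Px-b\log r\|_\infty+|\Phi(x)-l\log r|\big)\ge1.
$$
The function $\inf_x\Psi(x,r)$ is definable in $r$. At $r_j=e^{T_j}$ it is at most $r_j^{3/j}$. By (T2), it is defined and bounded for all large $r$.

Select an e-definable curve along which $\Psi$ is bounded. Then $Pd=b$, and $\langle\zeta,rx'\rangle=r(\Phi\circ x)'\to l$. Therefore
$$
\langle\zeta,b\rangle=\langle\zeta,rx'\rangle+\langle\zeta,d-rx'\rangle-\langle(I-P)\zeta,d\rangle=l+o(1+|\zeta|).
$$
Thus $\varphi\to0$ along the curve, which contradicts the boundedness of $\Psi$. ∎

Assume now the hypotheses of Theorem 2. The function $Y$ is bounded and nonincreasing, so it has a limit $Y_\infty$. Let $k\ge1$, let $b_1,\dots,b_k$ be orthogonal nonzero logit vectors, and let $c_1,\dots,c_{k-1}>0$. Let $P$ be the projection on the orthogonal complement of the $b_i$, and define
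$$
\tau_i=\frac{\langle b_i,X\rangle}{|b_i|^2},\qquad E_i=e^{-\tau_1-\dots-\tau_i},\qquad\mu_i=Y-Y_\infty-\sum_{j<i}c_jE_j,\qquad\mu=\mu_k,
$$
$$
H=\log\frac{\mu}{E_k},\qquad\xi=\frac1\mu\Big(g(z)+\sum_{i\le k}\frac{\mu_ib_i}{|b_i|^2}\Big).
$$
Where $\mu>0$, differentiation gives $H'=\langle\xi,X'\rangle$. Replacing $(X,Y,g(z))$ by $(x,L(x),g(x))$ defines functions $\hat\mu_i,\hat H,\hat\xi$ of $x$. The same computation shows that $\hat\xi$ is a curve gradient of $\hat H$ on $\{\hat\mu_k>0\}$, so Lemma 1 applies to this pair.

The induction hypothesis is that the $b_i$ and $c_i$ can be chosen so that
$$
\tau_i\to+\infty,\quad\tau_{i+1}=o(\tau_i),\quad PX=o(\tau_k),\quad\mu>0,\quad H=o(\tau_k),\quad\limsup\frac{\tau_1}{\log s}<N. \tag{H$_k$}
$$
Fix $N'\in(1,N)$ and put $\sigma=(N'+1)/(2N')\in(\frac12,1)$.

**Lemma 2.** *Under (H$_k$), $e^H$ tends to a number $c_k\in(0,\infty)$. For small $\gamma>0$ put*
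$$
h=e^{-\gamma\tau_k},\quad Z=e^H-c_k+h,\quad\Gamma=\mu(|\xi|+h),\quad W=e^{\hat H}-c_k,\quad\nabla W:=e^{\hat H}\hat\xi.
$$
*Then the following hold.*

*(a) $PX'=-\mu PM\xi+o(\Gamma)$, and $|PX'|+|\pi(\alpha)'|\le C\Gamma$.*

*(b) $Z$ decreases to $0$, and $-Z'\ge c\mu(|\xi|^2+h^{2\sigma})$.*

*(c) $W(z)=Z+O(h)$, $\nabla W(z)=(c_k+o(1))\xi+O(h+h|\xi|)$, and $(I-P)\xi=O(h+h|\xi|)$.*

*(d) $\tau_i'=(c_i/|b_i|^2+o(1))E_i$ plus an integrable function, for $i\le k$.*

**Proof.** Write $\epsilon_i$ for any nonnegative quantity that is eventually at most $e^{-\delta\tau_i}$ for some $\delta>0$. Such a quantity absorbs factors $e^{o(\tau_i)}$, and an $\epsilon_i$ is also an $\epsilon_k$.

For $i<k$, (H$_k$) gives $\mu_i=(c_i+o(1))E_i$. Hence $\mu_i/\mu=e^{o(\tau_i)}$ for all $i\le k$, and $\epsilon_i\mu_i$ is of the form $\epsilon_i\mu$.

If $b_i$ differs at two operations of an edge, let $b_j$, $j\le i$, be the first vector that does. The two logits then differ by at least $c\tau_j$. So $\kappa_{b_i}(\alpha)\le\epsilon_i$.

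Since $\log\mu\sim-\tau_1$, the last condition of (H$_k$) gives $s^{-N}\le\epsilon_1\mu$. By (5), $\hat\mu_i(z)-\mu_i=O(s^{-N})$. Therefore
$$
|\hat H(z)-H|\le\epsilon_1,\qquad|\hat\xi(z)-\xi|\le\epsilon_1(1+|\xi|). \tag{12}
$$
Apply Lemma 1(b) to $\hat H$ at $z$, successively for $i=1,\dots,k$. Take $T=\tau_i$, $b=b_i$, $l=0$, and the projection on the complement of $b_1,\dots,b_{i-1}$. The last hypothesis of that lemma follows from the conclusions for smaller indices. With (12) we obtain
$$
|\langle\xi,b_i\rangle|\le\epsilon_i(1+|\xi|). \tag{13}
$$

By (5), (6) and the definition of $\xi$,
$$
X'=-\mu M\xi+\sum_i\frac{\mu_ib_i}{|b_i|^2}+O(\epsilon_k\mu). \tag{14}
$$
By (2), this gives $|\pi(\alpha)'|\le C\mu|\xi|+\epsilon_k\mu$. Taking inner products of (14) with $\xi$ and with $b_i$, and using (6) and (13), gives
$$
H'\le-c\mu|\xi|^2+\epsilon_k\mu(1+|\xi|),\qquad\tau_i'=\frac{\mu_i}{|b_i|^2}+O\big(\epsilon_k\mu(1+|\xi|)\big). \tag{15}
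$$
Choose $\gamma$ so small that all the finitely many $\epsilon_i$ above are $o(h)$. Since $h'=-\gamma h\tau_k'$ and $|\xi|\le1+|\xi|^2$, we find
$$
(H+h)'\le-c\mu(|\xi|^2+h). \tag{16}
$$

So $H$ has a limit in $[-\infty,\infty)$. If the limit were $-\infty$, Lemma 1(a) and (12) would give $|\xi|\ge c$. Then (15) and (16) would give $\tau_k'\le C\mu|\xi|^2\le-C(H+h)'$, contradicting $H=o(\tau_k)$. Thus $e^H\to c_k\in(0,\infty)$.

Now (a) follows from (14). The derivation of (16) also applies to $Z'=e^HH'+h'$, and $h\ge h^{2\sigma}$, which gives (b). Part (c) follows from (12) and (13). Part (d) follows from (15), because $\mu(|\xi|^2+h)$ is integrable by (16). ∎

For $k=0$ there is no induction hypothesis. Properties (a)–(c) follow directly from (5) and (6), with
$$
P=I,\quad\mu=c_0=E_0=1,\quad\xi=g(z),\quad h=s^{-N'},\quad Z=Y-Y_\infty+h,
$$
and $\Gamma=|\xi|+h$, $W=L-Y_\infty$, $\nabla W=g$.

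**Lemma 3.** *Let $k=0$, or let (H$_k$) hold. Then either (H$_{k+1}$) holds, or for some $\delta\in(0,\frac12)$,*
$$
-Z'\ge c\,\Gamma Z^{1-\delta}\quad\text{and}\quad-Z'\ge c\mu Z^{2-2\delta}. \tag{17}
$$

**Proof.** Put $T=-\log Z$, which increases to infinity, and fix $\sigma_1\in(\sigma,1)$. Call a time *flat* if $Z\le h^{\sigma_1}$, and *regular* otherwise. At flat times, (b) gives (17) with $\delta=1-\sigma/\sigma_1$.

At regular times $h<Z^{1/\sigma_1}$, so $W(z)\sim Z$. Consider $\Phi=\log W$ and $\zeta=\nabla W/W$, evaluated at $z$. Lemma 1(a) gives $|\zeta|\ge c$. By (c), for some $\gamma_1>0$,
$$
|\xi|\asymp Z|\zeta|,\quad h=o(|\xi|),\quad\nabla W=c_k\xi+o(|\xi|),\quad|(I-P)\zeta|\le e^{-\gamma_1T}(1+|\zeta|). \tag{18}
$$
Together with (b), this gives
$$
-Z'\ge c\,\Gamma Z|\zeta|,\qquad-Z'\ge c\mu Z^2|\zeta|^2. \tag{19}
$$

Thus $T'\ge c\Gamma$ at all late times. The vector $v=PX'/T'$ is bounded, and it tends to zero along flat times. Hence $u=PX/T$ is bounded. Since $\theta$ is bounded, the accumulation points of $u$ are logit vectors orthogonal to $b_1,\dots,b_k$. We show that there is only one.

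Let $b$ be any accumulation point, and consider regular times with $|u-b|\le\delta_b$, where $\delta_b>0$ is small. By (18) and Lemma 1(b) with $l=-1$, there is $\delta>0$ such that
$$
\langle\zeta,b\rangle=-1+O(e^{-\delta T}|\zeta|). \tag{20}
$$
Also $\kappa_b(\alpha)\to0$ along these times. To see this, take two operations of an edge at which $b$ differs. If some $b_j$, $j\le k$, also differs there, their logits separate by (H$_k$). Otherwise the difference of their logits is $T$ times the corresponding difference in $u$, which stays away from zero for small $\delta_b$.

By (a), (6), (18) and (20), it follows that along these times
$$
\langle PX',b\rangle=-\mu\langle\xi,b\rangle+o(\Gamma)=\mu Z/c_k+o(\Gamma). \tag{21}
$$
The main term does not depend on $b$. Every sequence of regular times tending to infinity has a subsequence along which $u$ converges. Therefore $\langle PX',u\rangle=\mu Z/c_k+o(\Gamma)$ along all regular times. Subtracting (21) and dividing by $T'$ gives $\langle v,u-b\rangle=o(1)$ whenever $|u-b|\le\delta_b$. This also holds at flat times, since $v\to0$ there.

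Now choose the accumulation point $b$ with least norm. We have $u'=(T'/T)(v-u)$ and $|u|^2\ge|b|^2-o(1)$. So, while $|u-b|\le\delta_b$,
$$
\big(|u-b|^2\big)'=\frac{T'}T\Big(2\langle v,u-b\rangle-|u-b|^2-|u|^2+|b|^2\Big)\le\frac{T'}T\big(-|u-b|^2+o(1)\big).
$$
Each small ball around $b$ is entered at arbitrarily late times, and eventually cannot be left. Hence $u\to b$.

If $b=0$, (20) gives $|\zeta|\ge cZ^{-\delta}$ at all late regular times. Then (19) gives (17), after decreasing $\delta$.

If $b\ne0$, put $b_{k+1}=b$. Then $\tau_{k+1}\sim T$, and the component of $X$ orthogonal to $b_1,\dots,b_{k+1}$ is $o(T)$. We check that $h=o(Z)$.

- For $k\ge1$, this follows from $T=O(|PX|)=o(\tau_k)$.
- For $k=0$, it is clear at regular times. The curve $X$ has finite length over the flat times, and $|X|\sim|b|T\to\infty$, so there are arbitrarily late regular times. For a flat time $s$, let $s_*$ be the supremum of the earlier regular times. Then $X(s)-X(s_*)=O(1)$, so $T(s)\sim T(s_*)\le\sigma_1\log(1/h(s))$. This gives $h=o(Z)$.

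The new values of $\mu$ and $H$ are $E_k(Z-h)>0$ and $\log(Z-h)+\tau_{k+1}=o(\tau_{k+1})$. Finally, for $k=0$ we have $\tau_1\sim T\le N'\log s$. Thus (H$_{k+1}$) holds. ∎

**Proof of Theorem 2.** Apply Lemma 3 repeatedly, starting from $k=0$. The $b_i$ are orthogonal and nonzero, so (17) holds for some $k\le m$. Its first inequality gives $\int_s^\infty\Gamma\le CZ(s)^\delta$. By Lemma 2(a), $PX$ and $\pi(\alpha)$ converge, with error $O(Z^\delta)$. In particular $\theta$ converges with this error.

By Lemma 2(d), adding the tail integral of the integrable term to $\tau_i$ gives a function $\tilde\tau_i=\tau_i+o(1)$ with
$$
(e^{\tilde\tau_i})'=(c_i/|b_i|^2+o(1))E_{i-1}.
$$
Starting from $E_0=1$, induction shows that $e^{\tau_i}/\log_{i-1}s$ and $E_i/(\log_is)'$ have positive finite limits. Thus $\tau_i-\log_is$ converges. Since $X=\sum\tau_ib_i+PX$, this proves (i).

Since $\mu\asymp(\log_ks)'$, the second inequality of (17) gives $Z=O((\log_ks)^{-1/(1-2\delta)})$. This proves (ii).

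If $k=0$, the same bound gives $0\le Y-Y_\infty\le Z=o(1/s)$. If $k\ge1$, then $e^{\tau_1}\sim c_1s/|b_1|^2$, and $Y-Y_\infty=\mu_1\sim c_1e^{-\tau_1}\sim|b_1|^2/s$. This proves (iii). ∎

### E. Solvable models

In the first two models, $w$ and $y$ are scalars, $\lambda=\beta=1$, $f_{\rm tr}=0$ and $\mathrm{Lat}=0$. We run (3) with exact gradients and a common small rate $\eta_t\le1/8$, from $w^0=y^0=1$ and $\alpha^0=0$. Edge $i$ has two operations, with logit difference $u_i$ and second probability $q_i=1/(1+e^{u_i})$.

**Every depth occurs.** Take $k\ge1$ edges, any schedule allowed by Theorem 1, and
$$
f_{\rm val}=Q_1+\dots+Q_k+Q_ky^4,\qquad Q_i=q_1\cdots q_i,\quad Q_0=1.
$$
By induction, $0<y^t\le w^t\le1$ and
$$
y^{t+1}\ge y^t-4\eta_tQ_k(y^t)^3,\qquad y^{t+1}+w^{t+1}\le y^t+w^t-4\eta_tQ_k(y^t)^3. \tag{22}
$$
The increment of $u_i$ is $2\eta_t(1-q_i)q_i\partial_{q_i}f_{\rm val}\asymp\eta_tQ_i$, so that of $e^{u_i}$ is of order $\eta_tQ_{i-1}$. Induction on $i$ gives $u_i^t=\log_is_t+O(1)$. Thus the expansion (i) has exactly $k$ terms, and the partial sums of $\eta_tQ_k$ are of order $\log_ks_t$.

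The second inequality of (22) then forces $\bar y=0$. The first gives $(y^{t+1})^{-2}\le(y^t)^{-2}+C\eta_tQ_k$, so
$$
|y^t-\bar y|\ge c(\log_ks_t)^{-1/2}.
$$
The rate in (ii) is therefore sharp up to its exponent, even for polynomial losses.

**Tameness cannot be dropped.** Take one edge, a constant rate $\eta$, and
$$
f_{\rm val}=q^3(1+v^2),\qquad v=y-\sin\log q,
$$
extended by zero for $q\le0$. This function is $C^2$, and $L$ is real analytic in $(w,y,\alpha)$. The weight updates are convex combinations of points of $[-1,1]$, so the weights are bounded.

The increment of $u$ is $2\eta(1-q)q^3[3(1+v^2)-2v\cos\log q]\asymp q^3$. Hence $\log q$ decreases to $-\infty$ with vanishing increments of order $q^3$. Each iteration changes $y+(1-\eta)w$ by exactly $-2\eta q^3v$.

Suppose the weights converge and $\bar y\ge0$. During each late passage of $\log q$ through a maximal interval where $\sin\log q\le-\frac12$, we have $v\ge\frac14$ and $\sum q^3\ge c$. So $y+(1-\eta)w$ drops by a fixed amount infinitely often, a contradiction. If $\bar y<0$, the intervals where $\sin\log q\ge\frac12$ give the same contradiction.

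**The role of the single-pass form.** Alternating updates can fail at a kink shared by two blocks. Consider
$$
2\max(w-u,0)-(w-u)+\tfrac12(w+u),
$$
with the ReLU derivative taken to be $0$ at the origin. From $w=u$, a step in $w$ adds $\eta_t/2$ to $w$. A step in $u$, evaluated at the updated $w$, then adds $\eta_t/2$ to $u$. The function increases at every iteration, for any positive rates. This two-variable example is not of the form (1), but it shows why Step 5 needs the two partial gradients to come from one element of the conservative field.

## IV. Conclusion

For tame losses and bounded weights, RARTS converges as a whole sequence in its weights and mixing probabilities, without coercivity in the logits. With decaying rates and the single-pass form, this remains true for nonsmooth networks trained with mini-batches and momentum. The limit is stationary on the product of simplices, and the divergence of the logits is described up to a vanishing error. We have not determined the best value of $a_0$, and the analysis does not cover unbounded weights or adaptive methods such as Adam.
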